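\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usetikzlibrary{arrows.meta}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{example}[thm]{Example}

\title{A Short Proof of the ASP-Completeness of the Oredango Puzzle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Oredango is a pencil puzzle in which circles on a grid, some of them joined by skewers, are colored black or white.
Takahata, Minamikawa, and Okuno proved that it is ASP-complete, even if all skewer lengths and all integers on the board are at most one.
We give a simpler proof, by a reduction from 1-in-3SAT with a single gadget of three circles.
The reduction never joins two circles, so the puzzle is ASP-complete even if every skewer has length zero and every integer is 0 or 1.
\end{abstract}

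\section{Introduction}\label{sec:intro}

In a pencil puzzle, the solver completes a printed figure subject to a few rules.
This paper concerns \emph{Oredango}, a pencil puzzle due to Kanaiboshi that appeared in the magazine \emph{Nikoli} in 2023.
Our purpose is to give a short proof of its computational hardness.

An instance of Oredango is a rectangular grid in which each cell is empty or holds one circle.
The circles are partitioned into \emph{skewers}, which are polygonal lines passing from circle to adjacent circle.
An isolated circle counts as a skewer of length zero.
On each skewer, at most one circle carries a nonnegative integer.
A \emph{solution} colors every circle black or white and obeys four rules.
\begin{enumerate}
\item[(a)] A skewer that carries an integer has exactly that many black circles.
\item[(b)] No three consecutive circles of a skewer have the same color.
\item[(c)] No three consecutive circles of a row have the same color.
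\item[(d)] No three consecutive circles of a column have the same color.
\end{enumerate}
In (c) and (d), empty cells are ignored, so consecutive circles may be far apart.

The complexity of puzzles is surveyed by Hearn and Demaine~\cite{HD} and by Uehara~\cite{Uehara}.
Yato and Seta~\cite{YS} developed the theory of ASP-completeness and applied it to Sudoku, among other puzzles.
Ruangwises~\cite{Ruangwises} proved NP-completeness for Nondango, whose rules also forbid three consecutive circles of one color.
Oredango itself was treated by Takahata, Minamikawa, and Okuno~\cite{TMO}, who considered the following problem for each fixed $k\ge0$.
\begin{quote}
Oredango $k$-another decision problem\\
\textbf{Instance:} An Oredango board and $k$ of its solutions.\\
\textbf{Question:} Does the board have a further solution?
\end{quote}
The case $k=0$ is ordinary solvability.

An \emph{ASP-reduction} between search problems is a polynomial-time map of instances, together with a polynomial-time computable bijection from the solutions of each instance to those of its image.
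An NP search problem is \emph{ASP-complete} if every NP search problem has an ASP-reduction to it.
In that case its $k$-another decision problem is NP-complete for every $k\ge0$~\cite{YS}; this consequence is what \cite{TMO} takes as the definition.
We prove the following.

\begin{thm}\label{th:main}
Oredango is ASP-complete.
This holds already for the instances in which every skewer has length zero and every integer is $0$ or $1$, and hence also for the instances in which all skewer lengths and all integers are at most one.
\end{thm}

The statement with skewers of length at most one is the main theorem of~\cite{TMO}, whose proof is the only earlier one known to us.
That proof combines three gadgets.
The first copies truth values by means of crossing skewers, the second checks the clauses, and the third repairs the violations of (c) and (d) that the other two create.
Our proof has one gadget, which enforces an inequality between two colors rather than an equality.
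Each copy of it occupies rows of its own, so nothing needs to be repaired.
In exchange, our board is larger and mostly empty.

Several ingredients come from earlier work.
Using rows for constraints and columns for variables or literals follows~\cite{Ruangwises,TMO}.
Not-all-equal constraints with constants were used in ASP-reductions by Bonet, Linz, and St.~John~\cite{BLS}.
Aloupis et al.~\cite{Aloupis} encoded not-all-equal constraints as consecutive triples in three permutations.
Forcing the copies of a variable to agree through a cycle of implications is a standard device; see Tovey~\cite{Tovey}.

\section{Proof of Theorem~\ref{th:main}}\label{sec:proof}

A coloring can be checked against (a)--(d) in polynomial time, so Oredango and its restrictions are NP search problems.
It is therefore enough to give an ASP-reduction from an ASP-complete problem to the smallest class of instances named in the theorem.

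As in~\cite{TMO}, we start from 1-in-3SAT, which is ASP-complete~\cite{YS}.
An instance has 0-1 variables $x_1,\dots,x_n$ and $m$ clauses.
Each clause is a set of three \emph{literals}, a literal being some $x_i$ or its negation $\overline{x_i}=1-x_i$.
A solution is a truth assignment that gives the value $1$ to exactly one literal of each clause.

We identify black with $1$ and white with $0$.
All our skewers have length zero.
Thus rule (b) is vacuous, and rule (a) says only that a circle carrying $0$ or $1$ has that color.

\subsection{Idea of the Proof}\label{sec:idea}

Call a triple of 0-1 values \emph{mixed} if its entries are not all equal.
A row with exactly three circles obeys (c) if and only if their colors are mixed.
We therefore rewrite the 1-in-3SAT instance as the following list $L$ of triples, in this order:
\begin{enumerate}
\item[L1:] $(x_i,\overline{x_i},1)$ for each $i=1,\dots,n$;
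\item[L2:] $(p,q,r)$, $(p,q,1)$, $(p,r,1)$, $(q,r,1)$ for each clause $\{p,q,r\}$;
\item[L3:] $(x_i,\overline{x_i},0)$ for each $i=1,\dots,n$.
\end{enumerate}
Every truth assignment makes the triples in L1 and L3 mixed.
For a clause $\{p,q,r\}$, the last three triples are mixed exactly when at most one of $p,q,r$ is $1$.
Given this, the first is mixed exactly when one of them is $1$.
Hence:
\begin{equation}\label{eq:list}
\text{a truth assignment is a solution} \iff \text{it makes every triple of $L$ mixed.}
\end{equation}

Each triple will get a row and each literal a column.
The gadget only prevents the value of a literal from increasing down its column.
The rows of L1 and L3 do the rest: $x_i+\overline{x_i}$ is at most $1$ at the top and at least $1$ at the bottom, so neither value can decrease.

\subsection{Arrangement of circles on the board}\label{sec:board}

The board is built in two steps; see Figures~\ref{fig:column} and~\ref{fig:board}.

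\medskip\noindent\textbf{Step 1.}
Take one row for each triple of $L$, in order from top to bottom.
Take one column for each of the $2n$ literals, and a separate column for each occurrence of a constant in $L$.
In the row of a triple, put one circle for each of its three entries, in the column of that entry.
The circle of a constant carries that constant.
The circle of a literal carries no integer and is called a \emph{literal circle}.

\medskip\noindent\textbf{Step 2 (the gadget).}
For every two literal circles that are consecutive in a column, insert three new rows directly below the upper one.
In these rows and in that column put, from top to bottom, a circle carrying $0$, a circle with no integer, and a circle carrying $1$.
The middle one is called a \emph{support circle}.
The new rows receive no other circles.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[dango/.style={draw,circle,minimum size=6.5mm,inner sep=0pt}]
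\draw[gray!60] (0,0) grid (9,1);
\foreach \pos/\lab in {0/1,4/2,8/3}{
  \node[dango,very thick] at (\pos+0.5,0.5) {};
  \node at (\pos+0.5,-0.35) {$u_{\lab}$};}
\foreach \pos/\lab in {2/1,6/2}{
  \node[dango] at (\pos-0.5,0.5) {$0$};
  \node[dango] at (\pos+0.5,0.5) {};
  \node[dango] at (\pos+1.5,0.5) {$1$};
  \node at (\pos+0.5,-0.35) {$s_{\lab}$};}
\node[left] at (0,0.5) {top};
\node[right] at (9,0.5) {bottom};
\end{tikzpicture}
\caption{A column with three literal circles (bold), drawn sideways and without its empty cells}
\label{fig:column}
\end{figure}

Consider a coloring that obeys (a).
A row added in Step~2 holds a single circle, and so does the column of a constant.
Rules (c) and (d) therefore concern only the rows of the triples and the columns of the literals.
Rule (c) says that the three colors in the row of each triple are mixed.
From top to bottom, the colors in the column of a literal read
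\[
u_1,\ 0,\ s_1,\ 1,\ u_2,\ 0,\ s_2,\ 1,\ \dots,\ u_{t-1},\ 0,\ s_{t-1},\ 1,\ u_t,
\]
where the $u_j$ belong to literal circles and the $s_j$ to support circles.
Three consecutive terms that include both constants are always mixed.
The other consecutive triples are $(u_j,0,s_j)$ and $(s_j,1,u_{j+1})$.
These are mixed exactly when $u_j+s_j\ge1$ and $s_j+u_{j+1}\le1$, respectively.
So rule (d) for this column is equivalent to
\begin{equation}\label{eq:chain}
u_j\ \ge\ 1-s_j\ \ge\ u_{j+1}\qquad(j=1,\dots,t-1).
\end{equation}

\subsection{Polynomial-time one-to-one reduction}\label{sec:reduction}

For a truth assignment $\alpha$, define a coloring $f(\alpha)$ as follows.
In the column of a literal $p$, the literal circles get the color $\alpha(p)$ and the support circles get $1-\alpha(p)$.
Every circle carrying an integer gets that integer as its color.
The map $f$ is injective, since the column of each $x_i$ contains a literal circle.

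The coloring $f(\alpha)$ obeys (a).
It also obeys (d), because \eqref{eq:chain} holds with equality.
By \eqref{eq:list}, it obeys (c) if and only if $\alpha$ solves the 1-in-3SAT instance.

It remains to show that every solution of the board has the form $f(\alpha)$.
Fix a solution and a variable $x_i$.
Let $u_1,\dots,u_t$ and $v_1,\dots,v_{t'}$ be the colors of the literal circles in the columns of $x_i$ and $\overline{x_i}$, from top to bottom.
The first circles of these two columns lie in the row of $(x_i,\overline{x_i},1)$, and the last ones lie in the row of $(x_i,\overline{x_i},0)$.
Rule (c) for these two rows gives the outer inequalities below, and \eqref{eq:chain} gives the middle one:
\[
1\ \ge\ u_1+v_1\ \ge\ u_t+v_{t'}\ \ge\ 1 .
\]
Hence $u_1+v_1=u_t+v_{t'}=1$.
Since $u_1\ge u_t$ and $v_1\ge v_{t'}$, we get $u_1=u_t$ and $v_1=v_{t'}$.
Thus every inequality in \eqref{eq:chain} is an equality, in both columns.
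Setting $\alpha(x_i)=u_1$, so that $\alpha(\overline{x_i})=v_1$, we see that these two columns are colored as in $f(\alpha)$.
Doing this for every $i$ shows that the solution is $f(\alpha)$.

So $f$ is a bijection from the solutions of the 1-in-3SAT instance to those of the board.
The board has $O(n+m)$ rows and columns, and the board, $f$, and the inverse of $f$ are all computable in polynomial time.
Every skewer has length zero and every integer is $0$ or $1$.
This proves Theorem~\ref{th:main}.\qed

\begin{example}\label{ex:board}
Figure~\ref{fig:board} shows the board for the single clause $\{x_1,\overline{x_2},x_3\}$.
The clause has three solutions, and so does the board.
For the solution $x_1=x_2=x_3=0$, the column of each $x_i$ reads $0,0,1,1,0,\dots,1,1,0$, and the column of each $\overline{x_i}$ reads $1,0,0,1,1,\dots,0,1,1$.
\end{example}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=0.62cm,y=-0.8cm,
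  dango/.style={draw,circle,minimum size=4.2mm,inner sep=0pt,fill=white,font=\scriptsize}]
\foreach \col in {0,...,15}{\draw[gray!50] (\col+0.5,0.5) -- (\col+0.5,10.5);}
\foreach \row in {0,...,10}{\draw[gray!50] (0.5,\row+0.5) -- (15.5,\row+0.5);}
\foreach \col/\row in {1/1,1/4,1/5,1/6,1/8,2/1,2/8,3/2,3/9,4/2,4/4,4/5,4/7,4/9,5/3,5/4,5/6,5/7,5/10,6/3,6/10}{
  \node[dango,very thick] at (\col,\row) {};}
\foreach \col/\row/\lab in {7/1/1,8/2/1,9/3/1,10/5/1,11/6/1,12/7/1,13/8/0,14/9/0,15/10/0}{
  \node[dango] at (\col,\row) {$\lab$};}
\foreach \col/\rowa/\rowb in {1/1/4,1/4/5,1/5/6,1/6/8,2/1/8,3/2/9,4/2/4,4/4/5,4/5/7,4/7/9,5/3/4,5/4/6,5/6/7,5/7/10,6/3/10}{
  \draw[blue,-{Stealth}] (\col,\rowa+0.3) -- (\col,\rowb-0.3);}
\node at (1,0.1) {$x_1$};
\node at (2,0.1) {$\overline{x_1}$};
\node at (3,0.1) {$x_2$};
\node at (4,0.1) {$\overline{x_2}$};
\node at (5,0.1) {$x_3$};
\node at (6,0.1) {$\overline{x_3}$};
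\node[left] at (0.4,1) {$(x_1,\overline{x_1},1)$};
\node[left] at (0.4,2) {$(x_2,\overline{x_2},1)$};
\node[left] at (0.4,3) {$(x_3,\overline{x_3},1)$};
\node[left] at (0.4,4) {$(x_1,\overline{x_2},x_3)$};
\node[left] at (0.4,5) {$(x_1,\overline{x_2},1)$};
\node[left] at (0.4,6) {$(x_1,x_3,1)$};
\node[left] at (0.4,7) {$(\overline{x_2},x_3,1)$};
\node[left] at (0.4,8) {$(x_1,\overline{x_1},0)$};
\node[left] at (0.4,9) {$(x_2,\overline{x_2},0)$};
\node[left] at (0.4,10) {$(x_3,\overline{x_3},0)$};
\end{tikzpicture}
\caption{The board of Example~\ref{ex:board} after Step~1. The arrows are not skewers: each marks a place where Step~2 inserts the gadget, in three rows of its own.}
\label{fig:board}
\end{figure}

\end{document}
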